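# The exact secrecy threshold of mode-scheduled filters over Markov wireless channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor withholds each measurement of an unstable linear Gaussian plant independently at random. A user and an eavesdropper listen over ergodic finite-state Markov channels. Impicciatore et al. studied this problem for filters whose gain depends on the current channel mode. We let the gain depend on the entire mode path, though not on past packet outcomes, and determine the exact limit of this class. For every plant with positive definite noise covariances, the least mean square error grows at exponential rate $\max\{1,\Lambda\}$ and is bounded if and only if $\Lambda<1$. The explicit number $\Lambda$ combines determinants on invariant subspaces with fractional powers of the loss probabilities. This gives the exact set of transmission probabilities that achieve secrecy against such filters. For detectable plants of order $n$ with a non-resonant spectrum, a generic property, the threshold of the earlier divergence test can be improved by a factor approaching $n$ and by no more. The earlier criterion, which compares average reception probabilities, is neither necessary nor sufficient. For non-resonant plants we find its exact replacement.

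## I. Introduction

A wireless link between a sensor and an estimator loses packets and can be overheard. When the plant is unstable, the losses can be turned against the eavesdropper. Tsiamis, Gatsis and Pappas [2] showed this for memoryless links. Random withholding can keep the user's mean square error (MSE) bounded and make the eavesdropper's diverge exactly when the user has the higher reception probability.

Impicciatore, Tsiamis, Zacchia Lun, D'Innocenzo and Pappas [1] took the problem to finite-state Markov channels (FSMCs). To avoid online matrix inversions they use Markov jump filters [3], which look up a gain from the current channel mode. They state that secrecy is attainable if and only if the user has the higher average reception probability. They also give a spectral test for divergence of the eavesdropper's MSE.

A table of gains can equally be indexed by the last $\ell$ modes. We ask how far this moves the thresholds of [1], and what limit no amount of mode memory can pass.

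Several related thresholds are known. The modified Riccati equation of Sinopoli et al. [4] describes constant gains on a memoryless link. For one output, its critical probability is given by the product of the unstable eigenvalues [5], [6]. The threshold of the Kalman filter, which uses all past packet outcomes, was found by Park and Sahai [7] for memoryless links and by Marelli et al. [8] for Markov links. Liu et al. [9] treat sensors that transmit state estimates. For jump filters there are Riccati and matrix inequality tests, and separate necessary and sufficient analytic conditions [3], [10]. Costa and de Saporta [11] introduced gains that depend on part of the history of a jump parameter, and our filters are of this kind. The finite tests grow exponentially with $\ell$, and we know of no earlier determination of their limit.

### A. Paper contribution

Our main result, Theorem 1, is a lower bound on the MSE of every filter whose gains are scheduled on the modes, together with a matching construction. It holds for every unstable plant with positive definite noise covariances and every ergodic FSMC. If the spectrum of $A$ is non-resonant, bounded MSE is attainable if and only if

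$$
\max_{0\ne V=AV}\ \bigl|\det A|_V\bigr|^{2/\dim V}\ \rho\bigl(D^{\dim LV/\dim V}P\bigr)<1 .
$$

Here $L$ is the output matrix, $P$ is the transition matrix of the link, and $D$ is the diagonal matrix of loss probabilities. The test in [1, Prop. 2] corresponds to one-dimensional $V$.

From this we obtain the exact secrecy interval and, for non-resonant plants, the exact plant-independent condition on the two links (Theorem 2). For detectable non-resonant plants we show that the test of [1] can be off by a factor approaching the plant order, and by no more. We also show that averages give the right answer to first order when such a plant is weakly unstable.

The lower bound is a volume argument. Similar arguments, with similar fractional powers, give necessary data rates over Markov channels [12]. The main work here is to prove that volume is the only obstruction, although the directions of largest error change with the channel path.

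### B. Notation and preliminaries

Subspaces are complex. We write $\rho$ for the spectral radius, $\|\cdot\|$ for the Euclidean or spectral norm, and $B^+$ for the pseudoinverse. We set $0^0=1$.

For $X\succeq0$, let $\tau_d(X)$ be the geometric mean of the $d$ largest eigenvalues. It is continuous, monotone and positively homogeneous in $X$.

If the columns of $F$ are an orthonormal basis of $V$, put $\operatorname{vol}(B|V)=\det(F^*B^*BF)^{1/2}$. Volumes multiply under composition, and $\operatorname{vol}(B|V)=|\det B|_V|$ when $BV=V$.

We use two published results.

- **Schmidt's theorem [13].** Consider a complex linear recurrence sequence $(u_i)_{i\in\mathbb Z}$ of order at most $t$ that is not identically zero. Suppose no quotient of two distinct characteristic roots is a root of unity. Then its number of zeros is bounded by a function of $t$ alone.
- **Borel's fixed point theorem [14, Thm. 10.4].** A connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point.

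### C. Paper organization

Section II gives the model and Section III the filter class. Section IV contains the main results, Section V compares them with the eavesdropper test of [1], and Section VI gives two examples. The remaining proofs are in the appendix.

## II. Problem formulation

The plant is

$$
x(k+1)=Ax(k)+w(k),\qquad y(k)=Lx(k)+v(k),
$$

with $x(k)\in\mathbb R^n$. The vectors $w(k)$, $v(k)$ and $x(0)$ are independent, centered and Gaussian, with covariances $Q,R,\Sigma_0\succ0$.

**Assumption 1.** $\rho(A)>1$.

### A. Secrecy mechanism

As in [1], [2], the sensor sends $y(k)$ with probability $\lambda\in[0,1]$, independently of everything else.

### B. Wireless link

Each agent $i\in\{u,e\}$, user or eavesdropper, has its own link. We omit $i$ when only one link is involved.

The mode $\eta(k)\in\{1,\dots,N\}$ is an irreducible aperiodic Markov chain with transition matrix $P$ and stationary law $\pi^\infty$. A packet sent in mode $m$ arrives with probability $\gamma_m$. We assume that the average $\psi=\sum_m\pi_m^\infty\gamma_m$ is positive.

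Let $\varphi(k)\in\{0,1\}$ indicate that the agent receives $y(k)$, and put

$$
g_m=\lambda\gamma_m,\qquad g(k)=g_{\eta(k)},\qquad D_\lambda=\operatorname{diag}(1-g_m).
$$

### C. Probabilistic framework

Given the mode path, the $\varphi(k)$ are independent with means $g(k)$. The link is independent of the plant.

As in [1], every mode has positive initial probability. The law of the mode path is then within constant factors of the stationary law, and so is the MSE of any given filter. We therefore take $\eta$ to be stationary, and extend it to negative times when convenient.

## III. Mode-scheduled filters and secrecy

The filters have the form used in [1]:

$$
\hat x(k)=\bar x(k)-\varphi(k)M_k\,[y(k)-L\bar x(k)],\qquad \bar x(k+1)=A\hat x(k),\qquad \bar x(0)=0 .
$$

We put $\mathrm{MSE}(k)=\mathbb E\|x(k)-\bar x(k)\|^2$.

**Definition 1.** The filter is *mode-scheduled* if $M_k$ is a function of $k$ and the whole mode path, future modes included. It has *window $\ell$* if $M_k$ is a fixed function of $\theta(k)=(\eta(k-\ell+1),\dots,\eta(k))$ for $k\ge\ell-1$, and zero before.

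The stationary filter of [1] has window 1.

**Definition 2.** The parameter $\lambda$ *achieves secrecy* if some finite-window filter of the user has bounded MSE, while every mode-scheduled filter of the eavesdropper has $\mathrm{MSE}(k)\to\infty$.

**Assumption 2.** For $\lambda=1$, some mode-scheduled filter of the user has bounded MSE.

Let $X_k$ be the second moment of $x(k)-\bar x(k)$ given the mode path. Then $X_0=\Sigma_0$ and $X_{k+1}=\mathcal F_{g(k),M_k}(X_k)$, where

$$
\begin{aligned}
\mathcal F_{g,M}(X)&=\mathcal L_{g,M}(X)+Q+gAMRM^*A^*,\\
\mathcal L_{g,M}(X)&=A\bigl[(1-g)X+g(I+ML)X(I+ML)^*\bigr]A^* .
\end{aligned}
\tag{1}
$$

By completion of squares, the gain $M=-XL^*(LXL^*+R)^{-1}$ minimizes $\mathcal F_{g,M}(X)$ in the semidefinite order. The minimum is the monotone map

$$
\mathcal R_g(X)=AXA^*+Q-gAXL^*(LXL^*+R)^{-1}LXA^* .
$$

Its noise-free counterpart is

$$
\mathcal G_g(X)=AX^{1/2}(I-g\Pi_X)X^{1/2}A^*,
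$$

where $\Pi_X$ is the orthogonal projection onto the range of $X^{1/2}L^*$. For a word $\omega=(\omega_0,\dots,\omega_{T-1})$ of modes, we write $\mathcal G_\omega=\mathcal G_{g_{\omega_{T-1}}}\circ\dots\circ\mathcal G_{g_{\omega_0}}$.

**Proposition 1.** Let $X\succeq0$ and $g\in[0,1]$.

(a) We have $\mathcal G_g(X)\preceq\mathcal L_{g,M}(X)$ for all $M$, with equality for $M_X=-XL^*(LXL^*)^+$. The map $\mathcal G_g$ is monotone and positively homogeneous in $X$, and nonincreasing in $g$.

(b) Suppose $X$ has range $V$, $\dim V=d\ge1$, and $A$ is injective on $V$. Then the range of $\mathcal G_g(X)$ lies in $AV$, with equality if $g<1$, and

$$
\tau_d(\mathcal G_g(X))=\operatorname{vol}(A|V)^{2/d}\,(1-g)^{\dim LV/d}\,\tau_d(X).
$$

*Proof.* See the appendix.

**Proposition 2.** Suppose that some filter with gains $M_k=M(k,\theta(k))$ has bounded MSE. Consider the coupled Riccati equations

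$$
Z_\beta=\sum_\alpha\mathbb P\bigl(\theta(k)=\alpha\mid\theta(k+1)=\beta\bigr)\,\mathcal R_{g_\alpha}(Z_\alpha),
\tag{2}
$$

indexed by the windows of positive probability, where $g_\alpha$ is the reception probability in the last mode of $\alpha$. They have a positive definite solution, and the window-$\ell$ filter with gains $-Z_\alpha L^*(LZ_\alpha L^*+R)^{-1}$ has bounded MSE.

*Proof.* See the appendix.

For $\ell=1$, the matrices $\pi_m^\infty Z_m$ solve the equations in [1, Prop. 1].

## IV. Main result

The nonzero eigenvalues of $A$ generate a multiplicative group. Let $q$ be the number of roots of unity in this group, which is finite. The $q$-th powers of these eigenvalues generate a group $\Gamma$ whose only root of unity is $1$.

We call $A$ *non-resonant* if $q=1$. This holds for almost every $A$, and for every $A$ with positive real spectrum.

Let $\mathcal V$ be the set of nonzero subspaces $V$ with $A^qV=V$. For $V\in\mathcal V$ of dimension $d$, put

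$$
a(V)=\bigl|\det A^q|_V\bigr|^{2/(qd)},\qquad s_t(V)=\frac{\dim LA^tV}{d},
$$

$$
\delta_\lambda(V)=\rho\bigl(D_\lambda^{s_0(V)}P\,D_\lambda^{s_1(V)}P\cdots D_\lambda^{s_{q-1}(V)}P\bigr)^{1/q}.
$$

Define

$$
\Lambda(\lambda)=\max_{V\in\mathcal V}\ a(V)\,\delta_\lambda(V).
\tag{3}
$$

The *type* $(a,s_0,\dots,s_{q-1})$ of $V$ takes finitely many values. Hence $\Lambda$ is continuous and nonincreasing on $[0,1]$, with $\Lambda(0)=\rho(A)^2$.

For $q=1$ we write $s(V)=s_0(V)$, and (3) is the expression in the introduction. If in addition the eigenvalues are distinct, the maximum runs over spans of eigenvectors.

**Theorem 1.** Let Assumption 1 hold, fix a link and $\lambda\in[0,1]$, and write $\Lambda=\Lambda(\lambda)$.

(a) There is $c>0$ such that every mode-scheduled filter satisfies

$$
\mathrm{MSE}(k)\ge c\sum_{j=0}^k\Lambda^j\qquad\text{for all }k .
$$

(b) For every $\mu>\max\{1,\Lambda\}$, some causal mode-scheduled filter with finitely many gains has $\mathrm{MSE}(k)=O(\mu^k)$.

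(c) If $\Lambda<1$, then for some $\ell$ the equations (2) have a solution that gives a window-$\ell$ filter with bounded MSE.

In particular, bounded MSE is attainable if and only if $\Lambda<1$, and $\lim_k(\inf\mathrm{MSE}(k))^{1/k}=\max\{1,\Lambda\}$, where the infimum is over mode-scheduled filters.

*Proof.* (a) Let $V$ attain the maximum in (3), and write $d=\dim V$ and $s_t=s_t(V)$. Let $\Pi_k$ be the orthogonal projection onto $V_k=A^kV$. Choose $c_0>0$ with $Q,\Sigma_0\succeq c_0I$, and define

$$
Y_0=c_0\Pi_0,\qquad Y_{k+1}=\mathcal G_{g(k)}(Y_k)+c_0\Pi_{k+1}.
$$

By (1) and Proposition 1, $Y_k$ has range $V_k$, and $X_k\succeq Y_k$ for every choice of gains. Minkowski's determinant inequality on $V_{k+1}$ and Proposition 1(b) give

$$
\tau_d(Y_{k+1})\ge\operatorname{vol}(A|V_k)^{2/d}(1-g(k))^{s_k}\tau_d(Y_k)+c_0 .
$$

The factors $\operatorname{vol}(A|V_k)^{2/d}$ are positive and $q$-periodic, and their product over a period is $a(V)^q$. Iterating, we find $c_1>0$ such that

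$$
\operatorname{tr}X_k\ge\tau_d(Y_k)\ge c_1\sum_{j=0}^k a(V)^j\prod_{t=k-j}^{k-1}(1-g(t))^{s_t}.
$$

The expectation of the product is $(\pi^\infty)^*D_\lambda^{s_{k-j}}P\cdots D_\lambda^{s_{k-1}}P\,\mathbf 1$. Each factor $D_\lambda^{s_t}P$ is substochastic, so appending factors to complete the last period can only decrease it. It is therefore at least

$$
(\pi^\infty)^*H^{\lceil j/q\rceil}\mathbf 1\ \ge\ \min_m\pi_m^\infty\cdot\rho(H)^{\lceil j/q\rceil}\ \ge\ \min_m\pi^\infty_m\cdot\delta_\lambda(V)^{j+q}.
$$

Here $H$ is a cyclic rotation of the product defining $\delta_\lambda(V)$, so $\rho(H)=\delta_\lambda(V)^q\le1$. This proves (a) when $\delta_\lambda(V)>0$. Otherwise $\Lambda=0$, and the term $j=0$ suffices.

(b), (c) Let $\mu>\Lambda$. Lemma 3 in the appendix gives $\ell$ such that

$$
\mathbb E\bigl[\,\|\mathcal G_{\eta(0),\dots,\eta(\ell-1)}(I)\|\ \big|\ \eta(0)=m\bigr]\le\mu^\ell\qquad\text{for all }m .
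\tag{4}
$$

Divide time into blocks of length $\ell$. At the start of each block set an auxiliary matrix $Y$ equal to $I$. At each step use the gain $M_Y$ and then replace $Y$ by $\mathcal G_{g(k)}(Y)$. These gains are real, take finitely many values, and have the form $M(k,\theta(k))$.

On a block with mode word $\omega$, the composition of the corresponding linear maps $\mathcal L_{g,M}$ is monotone and sends $I$ to $\mathcal G_\omega(I)$. Hence, for a constant $C$,

$$
\|X_{(j+1)\ell}\|\le\|\mathcal G_\omega(I)\|\,\|X_{j\ell}\|+C .
$$

The matrix $X_{j\ell}$ depends only on modes before time $j\ell$. The Markov property and (4) give

$$
\mathbb E\|X_{(j+1)\ell}\|\le\mu^\ell\,\mathbb E\|X_{j\ell}\|+C .
$$

Within a block, $\|X_{k+1}\|\le C'(\|X_k\|+1)$. This proves (b). If $\Lambda<1$, take $\mu<1$. The MSE is then bounded, and Proposition 2 gives (c). ∎

Put

$$
\lambda^\star=\max\{\lambda\in[0,1]:\Lambda(\lambda)\ge1\}.
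$$

By Theorem 1, Assumption 2 is equivalent to $\Lambda_u(1)<1$.

**Theorem 2.** (a) Under Assumptions 1 and 2, $\lambda$ achieves secrecy if and only if $\lambda_u^\star<\lambda\le\lambda_e^\star$.

(b) Fix the two links. This interval is nonempty for every plant that has non-resonant $A$ and satisfies Assumptions 1 and 2 if and only if

$$
\rho\bigl(D_{u,\lambda}^sP_u\bigr)<\rho\bigl(D_{e,\lambda}^sP_e\bigr)\quad\text{for all }\lambda\in(0,1)\text{ and all rational }s\in(0,1].
\tag{5}
$$

*Proof.* (a) By Theorem 1, secrecy is equivalent to $\Lambda_u(\lambda)<1\le\Lambda_e(\lambda)$.

(b) Assume (5). We have $\lambda_u^\star\in(0,1)$ and $\Lambda_u(\lambda_u^\star)=1$. A maximizing $V$ has $s(V)>0$, since otherwise its term would not depend on $\lambda$ and $\Lambda_u(1)\ge1$. So (5) gives $\Lambda_e(\lambda_u^\star)>1$, and $\lambda_e^\star>\lambda_u^\star$ by continuity.

Conversely, suppose (5) fails at $\lambda_0$ and $s=r/d$. For each link, $\rho(D_\lambda^sP)$ is strictly decreasing in $\lambda$, by Perron–Frobenius theory and $\psi>0$. Put $a=1/\rho(D_{u,\lambda_0}^sP_u)>1$.

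Choose angles $\phi_1,\dots,\phi_d$ that, together with $2\pi$, are linearly independent over $\mathbb Q$. Let $A$ be the real companion matrix with the $2d$ eigenvalues $\sqrt a\,e^{\pm\mathrm i\phi_j}$ and eigenvectors $(1,z,\dots,z^{2d-1})^{\mathsf T}$, where $z$ runs over these eigenvalues. Let $L$ select the first $2r$ coordinates.

If a product of integer powers of the eigenvalues is a root of unity, then each eigenvalue and its conjugate occur with the same exponent. The product is then positive, so it equals $1$. Thus $A$ is non-resonant.

Every invariant $V$ is spanned by eigenvectors. It has $a(V)=a$ and, by the Vandermonde determinant, $\dim LV=\min\{\dim V,2r\}$. The smallest value of $s(V)$ is $r/d$, so

$$
\Lambda_i(\lambda)=a\,\rho(D_{i,\lambda}^sP_i),\qquad i\in\{u,e\}.
$$

It follows that Assumption 2 holds and that $\lambda_e^\star\le\lambda_0=\lambda_u^\star$. ∎

**Remark 1.** For a fixed window, including $\ell=1$, Theorem 1(a) is a valid lower bound but need not be tight; see Example 2. The proof of (c) gives no explicit bound on $\ell$.

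## V. Eavesdropper characterization

In this section $A$ is non-resonant, $(A,L)$ is detectable, and Assumption 1 holds.

The matrix $\mathcal A_e$ in [1, Prop. 2] has spectral radius $\rho(A)^2\rho(D_\lambda P)$. That test therefore certifies divergence for $\lambda\le\lambda^\circ$, where

$$
\lambda^\circ=\max\{\lambda\in[0,1]:\rho(A)^2\rho(D_\lambda P)\ge1\}.
$$

To compare it with $\lambda^\star$, define

$$
h=\max_{V=AV,\ LV\ne0}\frac{2\log|\det A|_V|}{\dim LV},\qquad h^\circ=2\log\rho(A)\le h .
$$

**Proposition 3.** There are $h_0,K>0$, depending only on the link, such that every such plant with $h\le h_0$, of any order, satisfies

$$
|\lambda^\star-h/\psi|\le Kh^2,\qquad|\lambda^\circ-h^\circ/\psi|\le K(h^\circ)^2 .
$$

*Proof.* See the appendix.

So for fixed links and sufficiently small $h$, secrecy is attainable if $\psi_u>\psi_e$ and unattainable if $\psi_u<\psi_e$. In this regime the criterion of [1] is correct to first order, and its constant $\zeta_c$ is replaced by $h$.

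**Proposition 4.** We have $\lambda^\circ\le\lambda^\star\le n\lambda^\circ$. For every link and every $n$, there are single-output plants of order $n$ for which $\lambda^\star/\lambda^\circ$ is arbitrarily close to $n$.

*Proof.* See the appendix.

**Remark 2.** Like the notion in [1], Definition 2 restricts the eavesdropper's filter, and the restriction matters. Consider the refined link with modes $(\eta(k),\varphi(k))$ and reception probabilities $0$ or $1$. Its optimal mode-scheduled filter is the Kalman filter. All positive powers of its loss matrix coincide. Theorem 1 then shows that the Kalman filter has bounded MSE exactly when $\lambda>\lambda^\circ$, in agreement with [8].

Hence for $\lambda_e^\circ<\lambda\le\lambda_e^\star$, every mode-scheduled eavesdropper diverges but a Kalman eavesdropper does not. Suppose $\psi_u/n<\psi_e<\psi_u$. By Proposition 3, for the Jordan blocks in the proof of Proposition 4 with eigenvalue close enough to $1$, the secrecy interval is nonempty and lies entirely in this range.

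## VI. Examples

**Example 1 (averages do not decide secrecy).** Let $n=1$, $A^2=4/3$ and $L=1$, so that $\Lambda=\frac43\rho(D_\lambda P)$, as in [9]. The constant gain $-1$ gives

$$
X_{k+1}=A^2(1-g(k))X_k+Q+g(k)A^2R,
$$

which is bounded in mean when $\Lambda<1$. By Proposition 2, the filter of [1] therefore has threshold exactly $\lambda^\star$.

Link I has reception probability $0.6$ in every mode, so $\psi=0.6$ and $\lambda^\star=5/12$. Link II has

$$
P=\begin{pmatrix}0.9&0.1\\0.3&0.7\end{pmatrix},\qquad\gamma=(1,0),\qquad\psi=0.75 .
$$

At $\lambda=1/2$, the eigenvalues of $D_\lambda P$ are $3/4$ and $2/5$. Thus $\lambda^\star=1/2$.

- If the user has link II and the eavesdropper has link I, then $\psi_u>\psi_e$, but no $\lambda$ achieves secrecy.
- If the links are exchanged, then $\psi_u<\psi_e$, but every $\lambda\in(5/12,1/2]$ achieves secrecy.

Assumption 2 holds in both cases, so both implications of [1, Thm. 1] fail as stated. The critical value supplied by [1, Lemma 3] depends on the link, whereas the proof of that theorem uses one value for both links.

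**Example 2 (the packet law does not decide secrecy either).** Let

$$
A=\begin{pmatrix}z&1\\0&z\end{pmatrix},\qquad z=\sqrt{5/4},\qquad L=\begin{pmatrix}1&0\end{pmatrix}.
$$

The user's modes are independent and uniform on two values, with $\gamma=(1,0)$. The eavesdropper has a single mode, with $\gamma=1/2$. Both agents thus receive packets independently with probability $\lambda/2$, and $\lambda_u^\circ=\lambda_e^\circ=2/5$. Formula (3) gives

$$
\Lambda_u=\tfrac58\bigl(1+\sqrt{1-\lambda}\bigr),\qquad\Lambda_e=\tfrac54\sqrt{1-\lambda/2}.
$$

Secrecy holds exactly for $16/25<\lambda\le18/25$.

The user needs mode memory here, although its modes are independent. With window 1, $\eta(k)$ is independent of $X_k$, so $\mathbb EX_{k+1}\succeq\mathcal R_{\lambda/2}(\mathbb EX_k)$. The right side is the eavesdropper's optimal recursion. Every window-1 filter of the user therefore diverges throughout the secrecy interval.

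## VII. Conclusion

We have determined the exact limit of filtering with gains scheduled on the modes of a Markov link, and with it the secrecy interval of random withholding against such filters. For non-resonant plants, the comparison of averages has to be replaced by the family of inequalities (5). It remains open how long a window is needed to come within a given distance of $\lambda^\star$.

## Appendix

*Proof of Proposition 1.* (a) Since $LX^{1/2}(I-\Pi_X)=0$,

$$
(I+ML)X(I+ML)^*\succeq(I+ML)X^{1/2}(I-\Pi_X)X^{1/2}(I+ML)^*=X^{1/2}(I-\Pi_X)X^{1/2}.
$$

Equality holds for $M_X$, because $(I+M_XL)X^{1/2}=X^{1/2}(I-\Pi_X)$. If $X\preceq Y$, then

$$
\mathcal G_g(X)\preceq\mathcal L_{g,M_Y}(X)\preceq\mathcal L_{g,M_Y}(Y)=\mathcal G_g(Y).
$$

The other claims are clear from the definition.

(b) The range of $\Pi_X$ lies in $V$ and has dimension $\operatorname{rank}LX^{1/2}=\dim LV$. On $V$, the determinant of $X^{1/2}(I-g\Pi_X)X^{1/2}$ is therefore $(1-g)^{\dim LV}\tau_d(X)^d$. Congruence by $A$ carries this matrix to $AV$ and multiplies its determinant by $\operatorname{vol}(A|V)^2$. ∎

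*Proof of Proposition 2.* Write $p(\alpha|\beta)$ for the coefficients in (2), and put $\bar X_\alpha(k)=\mathbb E[X_k\mid\theta(k)=\alpha]$. Given $\theta(k)$, the matrix $X_k$ is independent of $\theta(k+1)$. Hence

$$
\bar X_\beta(k+1)=\sum_\alpha p(\alpha|\beta)\,\mathcal F_{g_\alpha,M(k,\alpha)}(\bar X_\alpha(k)).
\tag{6}
$$

Iterate the right side of (2), starting from zero. The iterates are nondecreasing, and by (6) they are dominated by the bounded sequence $\bar X(k)$. They converge to a solution with $Z_\alpha\succeq Q$.

Now use the stated gains, and choose $\kappa\ge1$ with $\bar X_\alpha(\ell-1)\preceq\kappa Z_\alpha$ for all $\alpha$. Since $\mathcal F_{g,M}(\kappa Z)\preceq\kappa\mathcal F_{g,M}(Z)$, equation (6) preserves this inequality at all later times. ∎

In Lemmas 1 and 2, $A$ is invertible and $\lambda<1$. For a mode word $\omega$ of length $T$ and any subspace $V$ of dimension $d\ge1$, put

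$$
J_\omega(V)=\Bigl[\operatorname{vol}(A^T|V)^2\prod_{t=0}^{T-1}(1-g_{\omega_t})^{\dim LA^tV}\Bigr]^{1/d},\qquad J_\omega=\sup_{V\ne0}J_\omega(V).
$$

Then $0<J_\omega<\infty$. By Proposition 1(b),

$$
\tau_d(\mathcal G_\omega(X))\le J_\omega\,\tau_d(X)\qquad\text{whenever }\operatorname{rank}X=d .
\tag{7}
$$

The first lemma turns (7) into a bound valid for all $X$, at the cost of a factor that does not depend on $T$. The function $\Phi$ plays the part of an extremal norm in joint spectral radius theory. Widely separated weights on exterior powers are a device familiar from [15].

**Lemma 1.** For every $T$ there are weights $b_1=1$ and $b_2,\dots,b_n>0$ such that $\Phi(X)=\max_d b_d\tau_d(X)$ satisfies

$$
\Phi(\mathcal G_\omega(X))\le2J_\omega\Phi(X)
$$

for all $X\succeq0$ and all words $\omega$ of length $T$.

*Proof.* Since $\mathcal G_\omega(X)\preceq A^TX(A^T)^*$, we have $\tau_d(\mathcal G_\omega(X))\le\|A^T\|^2\tau_d(X)$. Fix $\sigma\in(0,1)$ with $\sigma\|A^T\|^2\le\min_\omega J_\omega$.

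We choose the weights in order. Given $b_d$ with $d<n$, consider the compact set

$$
\mathcal K_d=\{X\succeq0:\ \|X\|=1,\ b_d\tau_d(X)\ge\sigma\}.
$$

We claim that there is $\varepsilon_d>0$ such that, for all $\omega$,

$$
X\in\mathcal K_d,\quad\tau_{d+1}(X)\le\varepsilon_d\quad\Longrightarrow\quad\tau_d(\mathcal G_\omega(X))\le2J_\omega\tau_d(X).
\tag{8}
$$

Suppose not. Since there are finitely many words, one word $\omega$ violates the conclusion along a sequence $X^{(j)}\to X$ in $\mathcal K_d$ with $\tau_{d+1}(X^{(j)})\to0$. The limit has $\tau_d(X)>0=\tau_{d+1}(X)$, so its rank is $d$.

Compose the maps $\mathcal L_{g,M}$ with the gains that are optimal along the trajectory starting at $X$. By Proposition 1(a), this gives a linear map $\mathcal L$ with $\mathcal L(X)=\mathcal G_\omega(X)$ and $\mathcal G_\omega(Y)\preceq\mathcal L(Y)$ for all $Y\succeq0$. Using (7),

$$
2J_\omega\tau_d(X)\le\limsup_j\tau_d(\mathcal G_\omega(X^{(j)}))\le\tau_d(\mathcal L(X))\le J_\omega\tau_d(X).
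$$

This is a contradiction, so (8) holds. Set $b_{d+1}=b_d/(\sigma\varepsilon_d)$.

By homogeneity it suffices to prove the lemma for $\|X\|=1$, in which case $\Phi(X)\ge1$. Fix $d$.

- If $b_d\tau_d(X)\le\sigma\Phi(X)$, then $b_d\tau_d(\mathcal G_\omega(X))\le\|A^T\|^2\sigma\Phi(X)\le J_\omega\Phi(X)$.
- If $b_d\tau_d(X)>\sigma\Phi(X)$ and $d=n$, then $X$ has full rank and (7) applies.
- If $b_d\tau_d(X)>\sigma\Phi(X)$ and $d<n$, then $X\in\mathcal K_d$. Moreover $b_{d+1}\tau_{d+1}(X)\le\Phi(X)\le b_d/\sigma$. So $\tau_{d+1}(X)\le\varepsilon_d$, and (8) applies.

In each case $b_d\tau_d(\mathcal G_\omega(X))\le2J_\omega\Phi(X)$. ∎

The second lemma shows that the subspaces in $\mathcal V$ are the worst ones, uniformly over all channel paths.

**Lemma 2.** There is a constant $C$ such that, for all $T\ge1$ and all words $\omega$ of length $T$,

$$
J_\omega\le CT^C\max_{W\in\mathcal V}\ a(W)^T\prod_{t=0}^{T-1}(1-g_{\omega_t})^{s_t(W)} .
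$$

*Proof.* Fix $V$ of dimension $d\ge1$, with orthonormal basis matrix $F$. The constants below do not depend on $V$, $T$ or $\omega$.

*Step 1: ranks.* For $0\le j<q$ let

$$
r_j=\max_{i\in\mathbb Z}\dim LA^{j+qi}V .
$$

If $r_j>0$, some $r_j\times r_j$ minor of $LA^{j+qi}F$ is not identically zero in $i$. By the Cauchy–Binet formula, it satisfies the recurrence given by the characteristic polynomial of $\bigwedge^{r_j}A^q$. This recurrence has order at most $2^n$, and its roots lie in $\Gamma$. By Schmidt's theorem,

$$
\dim LA^tV=r_{t\bmod q}\quad\text{for all but at most }C_1\text{ integers }t .
\tag{9}
$$

*Step 2: volumes.* Let $B=\bigwedge^dA^q$, and let $p$ be the unit Plücker vector of $V$. Decompose $p$ along the generalized eigenspaces of $B$, and let $\beta$ be the largest eigenvalue modulus that occurs. Let $E$ be the sum of the generalized eigenspaces with modulus exactly $\beta$.

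The vector $p$ lies in the sum of those with modulus at most $\beta$, and there are finitely many such sums. Thus $\|B^ip\|\le C_2(1+i)^{C_2}\beta^i$ for $i\ge0$, and

$$
\operatorname{vol}(A^T|V)\le C_3T^{C_3}\beta^{T/q}.
\tag{10}
$$

*Step 3: an invariant subspace.* Let $\mathcal Z$ be the set of $d$-dimensional subspaces $W$ whose Plücker vector lies in $E$ and which satisfy $\dim LA^tW\le r_{t\bmod q}$ for all $t\in\mathbb Z$. This is a Zariski closed subset of the Grassmannian, and $A^q\mathcal Z=\mathcal Z$.

It is nonempty, because it contains every limit point of $A^{qi}V$ as $i\to\infty$. Indeed, the rank conditions pass to limits, and the component of $B^ip$ in $E$ dominates the others exponentially.

Let $\mathbf H$ be the Zariski closure of $\{A^{qi}:i\in\mathbb Z\}$ in $GL_n(\mathbb C)$. It is a commutative algebraic group that preserves $\mathcal Z$.

It is also connected. Suppose a product $f_1f_2$ of polynomials vanishes on $\mathbf H$. Then one of the sequences $f_1(A^{qi})$, $f_2(A^{qi})$ has infinitely many zeros. That sequence is a linear recurrence with roots in $\Gamma$, so by Schmidt's theorem it vanishes identically. Hence $f_1$ or $f_2$ vanishes on $\mathbf H$, and $\mathbf H$ is irreducible.

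Borel's theorem now gives $W\in\mathcal Z$ with $A^qW=W$. Its Plücker vector is an eigenvector of $B$ lying in $E$. Therefore

$$
a(W)=\beta^{2/(qd)},\qquad s_t(W)\le r_{t\bmod q}/d .
$$

*Step 4: comparison.* By (10), $\operatorname{vol}(A^T|V)^{2/d}\le C_4T^{C_4}a(W)^T$. By (9),

$$
(1-g_{\omega_t})^{\dim LA^tV/d}\le(1-g_{\omega_t})^{s_t(W)}
$$

except at $C_1$ or fewer times $t$. Each exception costs at most a factor $(1-\lambda)^{-1}$. Multiplying these bounds and taking the supremum over $V$ proves the lemma. ∎

**Lemma 3.** For every $A$ satisfying Assumption 1, every $\lambda\in[0,1]$ and every $\mu>\Lambda(\lambda)$, there is $\ell$ such that (4) holds.

*Proof.* By Proposition 1(a), the left side of (4) is nonincreasing in $\lambda$. Since $\Lambda$ is continuous, we may assume $\lambda<1$. Fix $\mu_1$ with $\Lambda<\mu_1<\mu$.

First let $A$ be invertible. In Lemma 2, bound the maximum by the sum over the finitely many types of $W$. This gives

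$$
\mathbb E\bigl[J_{\eta(0),\dots,\eta(T-1)}\mid\eta(0)=m\bigr]\le CT^C\sum_{\text{types}}a^T\bigl[D_\lambda^{s_0}P\cdots D_\lambda^{s_{T-1}}P\,\mathbf 1\bigr]_m .
$$

By Gelfand's formula and (3), the right side is at most $\mu_1^T/2$ for all $m$ once $T$ is large.

Fix such a $T$, take $\Phi$ from Lemma 1, and put $b=\Phi(I)$. Note that $\|X\|\le\Phi(X)$. Applying Lemma 1 to $j$ consecutive blocks and using the Markov property, we obtain

$$
\mathbb E\bigl[\|\mathcal G_{\eta(0),\dots,\eta(jT-1)}(I)\|\mid\eta(0)=m\bigr]\le b\,\mu_1^{jT}.
\tag{11}
$$

For general $A$, let $U$ be the range of $A^n$, with orthogonal projection $\Pi_U$. The restriction $A|_U$ is invertible. Every member of $\mathcal V$ lies in $U$, so the pair $(A|_U,L|_U)$ has the same $\Lambda$. On matrices with range in $U$, the map $\mathcal G_g$ agrees with that of the restricted pair.

After any $n$ steps, the image of $I$ is at most $A^n(A^n)^*\preceq\|A^n\|^2\Pi_U$. By (11) for the restricted pair, the left side of (4) with $\ell=n+jT$ is at most $\|A^n\|^2b\,\mu_1^{jT}$. This is at most $\mu^\ell$ for large $j$. ∎

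*Proof of Proposition 3.* The Perron root of $P$ is simple. Hence $u\mapsto\log\rho(\operatorname{diag}(e^{-u_m})P)$ is analytic near $0\in\mathbb R^N$, with value $0$ and gradient $-\pi^\infty$ there. Substitute $u_m=-s\log(1-\lambda\gamma_m)$. We obtain $\lambda_0,K_0>0$, depending only on the link, such that

$$
\bigl|-s^{-1}\log\rho(D_\lambda^sP)-\lambda\psi\bigr|\le K_0\lambda^2\qquad(0\le\lambda\le\lambda_0,\ 0<s\le1).
$$

By detectability, an invariant $V$ with $LV=0$ has $a(V)<1$. For any other $V\in\mathcal V$, the inequality $a(V)\delta_\lambda(V)\ge1$ is equivalent to

$$
\frac{2\log|\det A|_V|}{\dim LV}\ge-\frac{\log\rho(D_\lambda^{s(V)}P)}{s(V)} .
$$

So for $\lambda\le\lambda_0$, we have $\Lambda(\lambda)\ge1$ if $h\ge\lambda\psi+K_0\lambda^2$, and $\Lambda(\lambda)<1$ if $h<\lambda\psi-K_0\lambda^2$.

Take $K=5K_0/\psi^3$. For small enough $h$, the first condition holds at $\lambda=h/\psi-Kh^2$ and the second at $\lambda=h/\psi+Kh^2$. This proves the first estimate. The second is the first applied to the scalar plant $(\rho(A),1)$. ∎

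*Proof of Proposition 4.* Taking $V$ to be the line through a dominant eigenvector gives $\Lambda(\lambda)\ge\rho(A)^2\rho(D_\lambda P)$. Hence $\lambda^\circ\le\lambda^\star$.

Suppose $\Lambda(\lambda)\ge1$, and let $V$ attain the maximum. Then $a(V)\ge1$, so $LV\ne0$ by detectability, and $s(V)\ge1/n$. Since $(1-g)^{1/n}\le1-g/n$,

$$
1\le a(V)\,\rho(D_\lambda^{s(V)}P)\le\rho(A)^2\rho(D_{\lambda/n}P).
$$

Thus $\lambda/n\le\lambda^\circ$.

For sharpness, let $A$ be the upper Jordan block of order $n$ with eigenvalue $z>1$, and let $L=(1,0,\dots,0)$. The nonzero invariant subspaces are spanned by the first $d$ coordinate vectors, for $1\le d\le n$, and each has $\dim LV=1$. So $h=2n\log z=nh^\circ$. By Proposition 3, $\lambda^\star/\lambda^\circ\to n$ as $z\downarrow1$. ∎
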